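# Is One-Sided Accounting Almost Lossless for DP-SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

For DP-SGD with fixed-size batches under replace adjacency, a single one-dimensional pair of distributions is the worst case for one iteration at every $\varepsilon\ge0$. It is not the worst case at negative $\varepsilon$, so composing it is invalid. We show that this *one-sided accountant* is nevertheless almost exact under adaptive composition. For noise multipliers $\sigma\ge\sigma_0$, the true $\delta$ exceeds the reported one by at most a constant factor, uniformly in the subsampling rate $p$, the number of iterations $T$, and $\varepsilon$. When $Tp^2/\sigma^2$ is bounded and $p/\sigma$ is small, the true $\varepsilon$ exceeds the reported one by $O(p/\sigma)$, uniformly in $\delta$.

The proofs use a relaxation of dominating pairs that compares areas under privacy profiles. This relaxation composes, and the one-dimensional pair is exactly the worst case for it. It also gives an explicit accountant that is never worse than any Rényi accountant with the standard conversion.

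## 1 Introduction

Privacy accounting for differentially private stochastic gradient descent (DP-SGD) [ACG+16] usually finds a worst-case pair of distributions for one iteration and then takes its $T$-fold product. For fixed-size batches under replace adjacency, the natural candidate is
$$
Y\triangleq\big((1-p)\mathcal N(0,1)+p\,\mathcal N(\Delta,1),\ \mathcal N(0,1)\big),\qquad \Delta\triangleq 2/\sigma .
$$
This is also the pair used for Poisson subsampling under removal, with noise multiplier $\sigma/2$. It arises from actual datasets, and it maximizes the hockey-stick divergence $H_\gamma$ for all $\gamma\ge1$. However, the composition theorem also needs $\gamma<1$ [ZDW22, LRKS25].

Existing accountants pay for this at every iteration or in a final conversion. The so-called lossless accountants replace $Y$ by a larger pair. Rényi accountants keep only a moment of the privacy loss. Bok [Bok26] showed that each can beat the other, so neither gives the true privacy of the algorithm. That work asks whether dominating pairs can be relaxed, for example to a subset of the values of $\gamma$, in a way that remains valid. We study this question together with a quantitative one: how wrong is it to simply compose $Y$?

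### 1.1 Our contributions

Let $V_T(\varepsilon)$ be the true worst-case $\delta$ of $T$ iterations, and let $\delta_T(\varepsilon)$ be the value obtained by composing $Y$. Our main result (Theorem 2) is that, for $\sigma\ge\sigma_0$,
$$
\delta_T(\varepsilon)\le V_T(\varepsilon)\le O_{\sigma_0}(1)\cdot\delta_T(\varepsilon)\qquad\text{for all }p,T,\varepsilon .
$$
If in addition $Tp^2/\sigma^2\le\nu$ and $p/\sigma$ is small, then
$$
V_T\big(\varepsilon+O_{\sigma_0,\nu}(p/\sigma)\big)\le\delta_T(\varepsilon)\qquad\text{for all }\varepsilon .
$$
In this regime the whole cost of ignoring $\gamma<1$ is of the order of the privacy loss of a *single* iteration, however small $\delta$ is. Some correction is necessary (Proposition 2). Neither lossless accountants nor Rényi accountants with the standard conversion are accurate in either sense (Section 6).

The starting point is *area domination* (Section 3), which lies between hockey-stick domination and Rényi domination. We prove that $Y$ area-dominates DP-SGD for all $p$ and $\sigma$ (Theorem 1). The constants in Theorem 2 are not explicit, but Theorem 1 gives an accountant with no unspecified constants (Corollary 1).

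### 1.2 Related work

**Fixed-size batches.** The one-step bound for $\gamma\ge1$ and the lossless accountant come from [BBG18, DRS22, ZDW22]. Lebeda et al. [LRKS25] showed, using Laplace noise, that a one-step worst case can cease to be one after composition. Successively better Rényi bounds appear in [WBK19, BEBP24, Bok26]. We use the reduction to Gaussian mixtures of [BEBP24] and post-processing arguments from [Bok26]. Those works bound the pairwise distances between three means, whereas we use that the means lie in a common ball. The reversal inequality in Lemma 1 strengthens Rényi inequalities in [MTZ19, Bok26].

**Adaptive composition.** Recursions for the worst adaptive adversary appear in [DDR20, RHL+26], and we use an inequality of that type. Tran et al. [TKRH26] prove an adaptive central limit theorem when the accumulated conditional moments are nearly deterministic. Its error is additive, so it does not reach arbitrarily small $\delta$.

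**Comparison inequalities.** The idea of replacing exponential moments by integrated tails, and paying a constant against a log-concave hull, comes from work on martingale tail bounds [Pin98, Ben04]. Section 3 adapts it to privacy profiles. The hull cannot be removed from the inequalities of [Ben04]. We remove it here using Ehrhard's inequality [Ehr83].

### 1.3 Notations

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. We use $x_+=\max\{x,0\}$, $x\vee y=\max\{x,y\}$ and $x\wedge y=\min\{x,y\}$.

## 2 Preliminaries

### 2.1 Privacy profiles

A *pair* $X=(P,Q)$ consists of two mutually absolutely continuous distributions with finite KL divergence $\mathrm{KL}(X)$. Its reversal is $\bar X=(Q,P)$. Its privacy loss is $L_X=\log(dP/dQ)$, drawn under $P$. For $s\in\mathbb R$, define
$$
\delta_X(s)\triangleq H_{e^s}(P\|Q)=\mathbb E\big(1-e^{s-L_X}\big)_+,\qquad \Lambda_X(s)\triangleq\delta_X(s)-(1-e^s)_+ .
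$$
A mechanism is $(\varepsilon,\delta)$-DP exactly when $\delta_X(\varepsilon)\le\delta$ for all its output pairs $X$ on adjacent datasets. The profile $\delta_X$ is jointly convex in $(P,Q)$ and does not increase under post-processing. We use the standard identities
$$
\Lambda_X(s)=e^s\delta_{\bar X}(-s)\quad(s\le0),\qquad \int_{\mathbb R}\Lambda_X(s)\,ds=\mathrm{KL}(X). \tag{1}
$$
If a second pair $X'(\omega)$ is chosen after seeing the output $\omega$ of $X$, the composition has profile
$$
s\mapsto\mathbb E\,\delta_{X'(\omega)}\big(s-L_X(\omega)\big). \tag{2}
$$

### 2.2 Differentially private stochastic gradient descent

Two datasets of size $n$ are adjacent if they differ in at most one record. We normalize the clipping threshold to $1$.

**Definition 1 (DP-SGD with fixed-size batches).** At iteration $k$, draw a uniformly random set $I_k\subset\{1,\dots,n\}$ of size $B$ and a vector $Z_k\sim\mathcal N(0,I_d)$, all independently. With step size $\eta_k>0$, set
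$$
\theta_{k+1}=\theta_k-\frac{\eta_k}{B}\Big(\sum_{i\in I_k}\mathrm{clip}_1\big(\nabla\mathcal L(\theta_k,z_i)\big)+\sigma Z_k\Big).
$$
The output is $(\theta_1,\dots,\theta_T)$.

Put $p=B/n\in(0,1)$. Let $V_T(\varepsilon)$ be the supremum of the output profile over dimensions, losses, initializations, step sizes and adjacent datasets. Upper bounds on $V_T$ also apply when only $\theta_T$ is released.

Put $\delta_T\triangleq\delta_{Y^{\otimes T}}$. Take $d=1$, give every record the constant gradient $1$, and replace one record by a record with gradient $-1$. This realizes $Y^{\otimes T}$, so $\delta_T\le V_T$.

## 3 Area dominating pairs

Define the area under the profile to the right of $\varepsilon$:
$$
A_X(\varepsilon)\triangleq\int_\varepsilon^\infty\delta_X(s)\,ds=\mathbb E\,h(L_X-\varepsilon),\qquad h(x)\triangleq(x-1+e^{-x})\mathbf 1\{x>0\}.
$$

**Definition 2 (Area domination).** We write $X\preceq X'$ if $A_X(\varepsilon)\le A_{X'}(\varepsilon)$ for all $\varepsilon\in\mathbb R$. We call $X'$ an *area dominating pair* for a mechanism if $X\preceq X'$ for all its output pairs $X$ on adjacent datasets.

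The profile inequality may now fail at some thresholds, provided that there is enough slack at larger ones. Integrating over superlevel sets shows that $X\preceq X'$ implies
$$
\int(\delta_{X'}-\delta_X)(s)\,k(s)\,ds\ge0 \tag{3}
$$
for every nondecreasing $k\ge0$ for which the integral converges absolutely. The choice $k=1$ gives $\mathrm{KL}(X)\le\mathrm{KL}(X')$. The choice $k(s)=e^{(\alpha-1)s}$ gives domination of the Rényi divergence of order $\alpha>1$.

**Proposition 1 (Composition and conversion).** Let $\tau(u)\triangleq\log\frac{e^u-1}{u}$ for $u>0$.

(a) If step $k$ of an adaptive composition is area-dominated by $Y_k$ for every history, then the composition is area-dominated by $\bigotimes_kY_k$.

(b) If $X\preceq X'$, then
$$
\delta_X(\varepsilon)\le\widehat\delta_{X'}(\varepsilon)\triangleq\inf_{u>0}\frac1u\,A_{X'}\big(\varepsilon-\tau(u)\big).
$$

(c) If $\lambda>0$ and $\delta_{X'}(\varepsilon+s)\le Me^{-\lambda s}$ for all $s\in\mathbb R$, then $\widehat\delta_{X'}(\varepsilon)\le\big(e\wedge\frac e2e^{1/(6\lambda)}\big)M$.

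(d) For every $\alpha>1$, $\widehat\delta_{X'}$ is at most the standard Rényi conversion of [BBG+20]:
$$
\widehat\delta_{X'}(\varepsilon)\le\frac1\alpha\Big(1-\frac1\alpha\Big)^{\alpha-1}\,\mathbb E\,e^{(\alpha-1)(L_{X'}-\varepsilon)}.
$$

The proof is in Appendix A.1.

## 4 An area accountant for DP-SGD

**Theorem 1.** For all $p$ and $\sigma$, the pair $Y$ is an area dominating pair for one iteration of DP-SGD. Consequently, for all $T$ and $\varepsilon$,
$$
\sup_X\int_\varepsilon^\infty\delta_X(s)\,ds=\int_\varepsilon^\infty\delta_T(s)\,ds,
$$
where $X$ ranges over the output pairs of $T$ iterations.

*Proof sketch.* One iteration reduces to a triangle of Gaussian means inscribed in a circle of diameter $\Delta$. Two of its vertices are orthogonal projections of the point antipodal to the third, and this yields a bound on the KL divergence. Kahane's convexity inequality compares the profile with that of a right triangle. Gaussian interpolation then shows that the right triangle has enough slack relative to $Y$. Appendix A.2 has the full proof.

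**Corollary 1 (Area accountant).** DP-SGD with $T$ iterations satisfies
$$
V_T(\varepsilon)\le\inf_{u>0}\frac1u\int_{\varepsilon-\tau(u)}^\infty\delta_T(s)\,ds\le e\,\delta_T^\circ(\varepsilon),
$$
where $\delta_T^\circ$ is the least log-concave majorant of $\delta_T$. The middle expression is at most the $\delta$ obtained from any valid Rényi DP bound by the standard conversion.

*Proof.* Apply Proposition 1(b), and then (c) with a supporting exponential of $\delta_T^\circ$ at $\varepsilon$. If that exponential is constant, then $\delta_T^\circ(\varepsilon)=1$ and we let $u\to\infty$ instead. Every valid Rényi bound holds for the realizable pair $Y^{\otimes T}$, so (d) gives the last claim. ∎

This accountant only post-processes a curve that existing numerical accountants already compute. By Proposition 1(a), it also applies to predetermined schedules $(p_k,\sigma_k)$.

## 5 Accuracy of the one-sided accountant

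The integrals in Theorem 1 cannot simply be dropped.

**Proposition 2.** For all $p\in(0,1)$, $\sigma>0$, $T\ge2$ and $\varepsilon$, we have $V_T(\varepsilon)>\delta_T(\varepsilon)$.

The proof is in Appendix A.3. Corollary 1 does not bound the size of this gap, because $\delta_T$ need not be close to log-concave. The next theorem does.

**Theorem 2.** Fix $\sigma_0>0$ and suppose that $\sigma\ge\sigma_0$.

(a) There is $C=C(\sigma_0)$ such that for all $p$, $T$ and $\varepsilon$,
$$
\delta_T(\varepsilon)\le V_T(\varepsilon)\le C\,\delta_T(\varepsilon).
$$

(b) For every $\nu>0$ there is $C=C(\sigma_0,\nu)$ such that, if $Tp^2/\sigma^2\le\nu$ and $p/\sigma\le1/C$, then for all $\varepsilon$,
$$
V_T(\varepsilon+Cp/\sigma)\le\delta_T(\varepsilon)\le V_T(\varepsilon).
$$
Thus, at every $\delta\in(0,1)$, the true and the reported $\varepsilon$ differ by at most $Cp/\sigma$.

*Proof sketch.* Suppose that $t$ iterations remain after the current one, and that the remaining budget is $r$. The effect of the current step is an integral of its profile against the density of the remaining privacy loss. Ehrhard's inequality shows that this density decreases beyond an explicit point. For large $r$, inequality (3) and domination at $\gamma\ge1$ then show that deviating from $Y$ gains at most a factor $1+O(t^{-2})$, or a shift of $O(t^{-3/2}p/\sigma)$. Both errors are summable in $t$. The error in the far tail is therefore controlled by the error for moderate $r$, where we use Corollary 1 and a Gaussian approximation. Appendix A.4 has the full proof.

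## 6 Asymptotic comparisons

Fix $\sigma$, and let $p\to0$ with $Tp^2\to\nu$. In this regime the lossless accountant converges to the Gaussian profile with parameter
$$
\mu_{\mathrm L}^2=2\nu\big(e^{4/\sigma^2}\Phi(3/\sigma)+3\Phi(-1/\sigma)-2\big)
$$
[DRS22]. The Rényi bound of [Bok26] converges to that of a Gaussian mechanism with $\mu_{\mathrm R}^2=2\nu(e^{4/\sigma^2}-e^{2/\sigma^2})<\mu_{\mathrm L}^2$.

**Corollary 2 (True limit).** In this regime,
$$
V_T(\varepsilon)\to\Phi\Big(-\frac\varepsilon\mu+\frac\mu2\Big)-e^\varepsilon\Phi\Big(-\frac\varepsilon\mu-\frac\mu2\Big),\qquad \mu^2=\nu\big(e^{4/\sigma^2}-1\big)=\mu_{\mathrm R}^2-\nu\big(e^{2/\sigma^2}-1\big)^2 .
$$

*Proof.* Formula (8) below and dominated convergence give $\mathrm{KL}(Y)\sim\frac{p^2}2(e^{\Delta^2}-1)$. Now apply Lemma 6. ∎

In this limit, the lossless accountant and the accountant of [Bok26] overstate $\delta$ by a factor $\exp(\Theta(\varepsilon^2))$ as $\varepsilon\to\infty$. Even with exact Rényi divergences, the standard conversion gives order $\varepsilon^{-1}\phi(\varepsilon/\mu-\mu/2)$, whereas the truth has order $\varepsilon^{-2}\phi(\varepsilon/\mu-\mu/2)$. The Gaussian profile is log-concave, so the area conversion applied to it loses at most a factor $e$.

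For example, the limiting formulas give the following rounded values of $\varepsilon$ at $\sigma=2$, $\nu=1$ and $\delta=10^{-6}$.

| Lossless | [Bok26] | Exact Rényi, standard conversion | Area | Truth |
|---|---|---|---|---|
| 9.1 | 8.1 | 7.1 | 6.8 | 6.7 |

## 7 Discussion

Domination at $\gamma\ge1$ does not compose by itself. For DP-SGD it is accompanied by area domination, which does compose, and together they show that the one-sided accountant is almost lossless.

We do not know whether the constant in Theorem 2(a) can be made independent of $\sigma_0$, or whether part (b) holds for $\delta\le1/2$ without a bound on $Tp^2/\sigma^2$. Small explicit constants would allow Theorem 2 to be used directly in software. Until then, numerical guarantees should be computed from Corollary 1.

## A Deferred details for proofs

### A.1 Proof of Proposition 1

(a) By induction it suffices to treat two steps. Integrating (2), the area of the composition is
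$$
\mathbb EA_{X_2(\omega)}(\varepsilon-L_{X_1})\le\mathbb EA_{Y_2}(\varepsilon-L_{X_1})=\mathbb EA_{X_1}(\varepsilon-L_{Y_2})\le A_{Y_1\otimes Y_2}(\varepsilon).
$$

(b) We claim that $u(1-e^{\tau(u)-x})_+\le h(x)$. For $x\le0$ the left side vanishes, since $\tau(u)\ge0$. For $x>0$ the claim reduces to $1+u-x\le e^{u-x}$. Take $x=L_X-\varepsilon+\tau(u)$ and average.

(c) The hypothesis gives $A_{X'}(\varepsilon-\tau(u))\le Me^{\lambda\tau(u)}/\lambda$. Use $\tau(u)\le u$ at $u=1/\lambda$, and $\tau(u)\le u/2+u^2/24$ at $u=2/\lambda$.

(d) Choose $u$ with $u/(1-e^{-u})=x_*\triangleq\alpha/(\alpha-1)$. It suffices to show that
$$
F(x)\triangleq\tfrac1\alpha\big(1-\tfrac1\alpha\big)^{\alpha-1}x^\alpha-\tfrac xu\,h\big(\log x+\tau(u)\big)\ge0\qquad(x>0).
$$
Both terms are tangent to $x-1$ at $x_*$, so $F(x_*)=F'(x_*)=0$. Put $x_1=e^{-\tau(u)}$. Then $F>0$ on $(0,x_1]$, and $xF''(x)$ is increasing on $(x_1,\infty)$. Hence $F$ is concave on some $[x_1,x_2]$ and convex afterwards. The point $x_*$ is not in the concave part, since that would force $F(x_1)\le0$. So $F\ge0$ on $[x_2,\infty)$, and concavity gives $F\ge0$ on $[x_1,x_2]$. ∎

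### A.2 Proof of Theorem 1

Write $P_a=(1-p)\mathcal N(0,I)+p\,\mathcal N(a,I)$ and $X_{a,b}=(P_a,P_b)$, with profile $\delta_{a,b}$.

We use Kahane's convexity inequality [Kah85] in the following form. Let $F$ be convex and bounded on $[0,\infty)$, let $w_i\ge0$, and let $(G_i)$ be a centered Gaussian vector. Then $\mathbb EF\big(\sum_iw_ie^{G_i-\mathbb EG_i^2/2}\big)$ does not decrease when the covariance matrix is replaced by an entrywise larger one.

**Lemma 1.** For $s\ge0$, $\delta_{a,b}(s)$ is nondecreasing in the triple $(\|a-b\|^2,\|a\|^2,\langle a,a-b\rangle)$. For $s\le0$, it is nondecreasing in $(\|a-b\|^2,\|b\|^2,\langle b,b-a\rangle)$. If $\|a\|\ge\|b\|$, then $X_{b,a}\preceq X_{a,b}$.

*Proof.* Let $W_x=e^{\langle x,Z\rangle-\|x\|^2/2}$ with $Z\sim\mathcal N(0,I)$, and let $\gamma=e^s\ge1$. Integrating against $\mathcal N(a,I)$ gives
$$
\delta_{a,b}(s)=\mathbb E\big(p-\gamma pW_{b-a}-(\gamma-1)(1-p)W_{-a}\big)_+ .
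$$
Kahane's inequality gives the first claim, and (1) gives the second.

For the third, let $D=\delta_{a,b}-\delta_{b,a}$. The first claim gives $D\ge0$ on $[0,\infty)$, and (1) gives $D(-s)=-e^{-s}D(s)$. Hence $\int_\varepsilon^\infty D\ge0$ for all $\varepsilon$. ∎

**Reduction to triangles.** Let $i^*$ be the index at which the datasets differ. Generate the batch by choosing a uniform $B$-set avoiding $i^*$, choosing a uniform element $j$ of it, and replacing $j$ by $i^*$ with probability $p$. Conditionally on the set and on $j$, the output pair is an affine image of some $X_{a,b}$, where $0,a,b$ lie in a ball of diameter $\Delta$. By joint convexity it suffices to treat these pairs.

All three entries of the first triple in Lemma 1 are at most $\Delta^2$, with equality for $Y$. This recovers the known fact that every one-iteration pair $X$ satisfies
$$
\delta_X(s)\vee\delta_{\bar X}(s)\le\delta_Y(s)\qquad(s\ge0). \tag{4}
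$$
It remains to prove $A_{X_{a,b}}(\varepsilon)\le A_Y(\varepsilon)$ for $\varepsilon\le0$.

By Fatou's lemma we may assume that $0,a,b$ are distinct. Each of the following operations can only increase the area.

1. If an angle exceeds $\pi/2$, lift its vertex into a new coordinate until the angle is right. Deleting that coordinate recovers the old pair. The new circumdiameter is the unchanged opposite side, so it is at most $\Delta$. If no angle exceeds $\pi/2$, the circumdiameter is the diameter of the smallest enclosing ball, so it is again at most $\Delta$.
2. Dilate the triangle until its circumdiameter is $\Delta$. A map $x\mapsto\rho x+\sqrt{1-\rho^2}Z$ recovers the old pair.
3. If $\|a\|<\|b\|$, exchange $a$ and $b$, using Lemma 1.

So assume that the triangle has no obtuse angle, has circumdiameter $\Delta$, and satisfies $\|a\|\ge\|b\|$. Let $\varphi$ be its angle at $0$, and put
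$$
w=\|a-b\|=\Delta\sin\varphi,\qquad U=\Delta^2\cos^2\varphi,\qquad\beta=\|a\|^2/\Delta^2 .
$$
The angle at $a$ is at least $\pi/2-\varphi$, and the angle at $b$ is at least $(\pi-\varphi)/2$. The law of sines gives
$$
\|b\|^2\ge U,\qquad\beta\ge\frac{1+\cos\varphi}2\ge\frac12,\qquad(1-\beta)U\le\frac{w^2}4, \tag{5}
$$
where the last inequality uses $2\cos^2\varphi\le1+\cos\varphi$.

Let $K(u)=\mathrm{KL}(P_x\|P_0)$ for $\|x\|^2=u$. For $0\le u<\Delta^2$, let $Y^{(u)}$ be the pair $X_{x,y}$ with $\|x\|=\Delta$ and $\|y\|^2=\langle x,y\rangle=u$. In particular $Y^{(0)}=Y$. The next two lemmas give $A_{X_{a,b}}(\varepsilon)\le A_Y(\varepsilon)$. The statement for $T$ iterations then follows from Proposition 1(a), since $Y^{\otimes T}$ is realizable.

**Lemma 2.** For $\varepsilon\le0$, $\ A_{X_{a,b}}(\varepsilon)-A_{Y^{(U)}}(\varepsilon)\le K(U)-K(\beta U)$.

*Proof.* Let $x'$ be the projection of $x$ onto the line spanned by $y$. The function $\log(P_y/P_0)$ depends only on the coordinate along that line, so it has the same law under $P_x$ and $P_{x'}$. Therefore
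$$
\mathrm{KL}(P_x\|P_y)=K(\|x\|^2)-K(\|x'\|^2)+\mathrm{KL}(P_{x'}\|P_y). \tag{6}
$$
In particular, $\mathrm{KL}(Y^{(u)})=K(\Delta^2)-K(u)$.

Let $a^*$ be the point of the circumcircle antipodal to $0$. Its projections onto the lines spanned by $a$ and by $b$ are $a$ and $b$. Let $a'$ be the projection of $a$ onto the line spanned by $b$. Then $\|a'\|^2=\beta U\le\|b\|^2$. Applying Lemma 1, then data processing under projection onto that line, and then (6), we get
$$
\mathrm{KL}(P_{a'}\|P_b)\le\mathrm{KL}(P_b\|P_{a'})\le\mathrm{KL}(P_{a^*}\|P_a)=K(\Delta^2)-K(\|a\|^2).
$$
Substituting into (6) gives $\mathrm{KL}(X_{a,b})\le K(\Delta^2)-K(\beta U)$.

The second triple in Lemma 1 equals $(w^2,U,0)$ for $Y^{(U)}$. It is entrywise at least this for $X_{a,b}$, by (5) and because the angle at $b$ is not obtuse. Thus $\delta_{a,b}\ge\delta_{Y^{(U)}}$ on $(-\infty,0]$. By (1),
$$
A_{X_{a,b}}(\varepsilon)-A_{Y^{(U)}}(\varepsilon)\le\mathrm{KL}(X_{a,b})-\mathrm{KL}(Y^{(U)})\le K(U)-K(\beta U).\qquad∎
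$$

**Lemma 3.** For $\varepsilon\le0$, $\ A_Y(\varepsilon)-A_{Y^{(U)}}(\varepsilon)\ge K(U)-K(\beta U)$.

*Proof.* For $Y^{(u)}=X_{x,y}$, the variable $\xi=W_x/W_y$ is independent of $W_y$. It is lognormal with mean one and log-variance $\Delta^2-u$. Put $M=1-p+pW_y$ and $\pi_u=pW_y/M$. The likelihood ratio is $R=1-\pi_u+\pi_u\xi$, and
$$
A_{Y^{(u)}}(\varepsilon)=\mathbb E[Mf(R)],\qquad f(R)=R\,h(\log R-\varepsilon),\qquad Rf''(R)=\mathbf 1\{R>e^\varepsilon\}.
$$
View $Mf(R)$ as a function $F(W_x,W_y)$. Gaussian interpolation gives
$$
\frac d{du}\mathbb EF=\mathbb E\Big[W_xW_y\,\partial_{12}F+\tfrac12W_y^2\,\partial_{22}F\Big]=\frac p2\,\mathbb E\big[W_y\pi_u(R-2\xi)\mathbf 1\{R>e^\varepsilon\}\big].
$$
This is justified by smoothing $f$, since $f'$ is Lipschitz and $R$ has no atoms.

We absorb the factor $W_y$ by a change of measure. From now on,
$$
\pi_u=\frac{pN_u}{1-p+pN_u},\qquad N_u=e^{\mathsf B_u+u/2},
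$$
where $\mathsf B$ is a standard Brownian motion. Then
$$
-\frac d{du}A_{Y^{(u)}}(\varepsilon)=\frac p2\,\mathbb E[\pi_u\Gamma_u],\qquad\Gamma_u=\mathbb E_\xi\big[\big((2-\pi_u)\xi-(1-\pi_u)\big)\mathbf 1\{\xi>\xi_0\}\big], \tag{7}
$$
where $\xi_0=1-(1-e^\varepsilon)/\pi_u\le1$. The same calculation with $f(R)=R\log R$ gives
$$
K'(u)=\frac p2\,\mathbb E\pi_u . \tag{8}
$$

Fix $u\le U$ and put $q=\Phi(-w/2)<1/2$. As a function of $\xi_0$, the quantity $\Gamma_u$ starts at $1$, increases, and then decreases. Since $\Delta^2-u\ge w^2$, its value at $\xi_0=1$ is at least $(2-\pi_u)(1-q)-(1-\pi_u)q$. Hence
$$
1-\Gamma_u\le q(1-\vartheta)_+,\qquad\vartheta\triangleq(1-\pi_u)(1-2q)/q .
$$
Put $g=e^{(1-\beta)u}$. By (5) and $q\le\frac12e^{-w^2/8}$, we have $g\le1/(4q^2)$. Therefore
$$
(1-\Gamma_u)\big(\pi_u+g(1-\pi_u)\big)\le(1-\vartheta)_+\Big(q+\frac{(1+2q)\vartheta}4\Big)\le\frac{(1-\vartheta)_+(1+\vartheta)}2\le\frac12 .
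$$
This rearranges to
$$
\pi_u(1-\Gamma_u)\le\frac12\cdot\frac{pN_u/g}{1-p+pN_u/g}.
$$
The right side is concave in $N_u$, and $\mathbb E[N_u/g\mid N_{\beta u}]=N_{\beta u}$. Jensen's inequality gives $\mathbb E[\pi_u(1-\Gamma_u)]\le\frac12\mathbb E\pi_{\beta u}$. Integrating (7) over $[0,U]$ and using (8) and $\beta\ge1/2$,
$$
A_Y(\varepsilon)-A_{Y^{(U)}}(\varepsilon)\ge K(U)-\frac{K(\beta U)}{2\beta}\ge K(U)-K(\beta U).\qquad∎
$$

### A.3 Proof of Proposition 2

Take $d=1$, $\theta_0=0$ and $\eta_k=B/\sigma$. Give the common records gradient $1$. Give the differing record gradient $-\chi(\theta)$ in the first dataset and $\chi(\theta)$ in the second. The choice $\chi\equiv1$ realizes $Y^{\otimes T}$. Compare it with a continuous $\chi:\mathbb R\to[-1,1]$ that equals $1$ on $(-\infty,M]$ and $-1$ on $[M+1,\infty)$.

The two experiments agree until an iterate first exceeds $M$. Each loss increment of $Y$ exceeds $\log(1-p)$, and it tends to infinity with the observation. So for large $M$, the loss $L$ accumulated at that time satisfies $L+T\log(1-p)>\varepsilon$.

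Continuing with $Y$ then contributes exactly $1-e^{\varepsilon-L}$ to the profile, which is the least that any continuation can contribute. With positive probability, the first crossing occurs at time $T-1$ and lands above $M+1$. The last step of the modified experiment is then $\bar Y$. It contributes strictly more, because $\Lambda_{\bar Y}>0$ on $(-\infty,0]$ by (1). ∎

### A.4 Proof of Theorem 2

In this subsection, $c$ and $C$ denote positive constants that depend only on $\sigma_0$ and may change from line to line.

**Basic estimates.** Put $v=p\Delta$ and
$$
\ell(x)=\log(1-p+pe^{y}),\qquad y=\Delta x-\Delta^2/2,\qquad S_t=\sum_{i=1}^t\ell(x_i).
$$
Under $Q$ the $x_i$ are independent standard normals. Let $\kappa(\alpha)=\log\mathbb E_Qe^{\alpha\ell}$, and let $Q_\alpha$ be the tilt of $Q$ by $e^{\alpha S_t-t\kappa(\alpha)}$. Under $Q_1$, the sum $S_t$ is the privacy loss of $Y^{\otimes t}$. Also,
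$$
\delta_t(r)=\int_r^\infty e^sQ(S_t>s)\,ds. \tag{9}
$$

We have $|\ell|\le|y|$ and $pe^{-|y|}\le d\ell/dy\le pe^{|y|}$. Hence $|\ell(x)|\le Cve^{C|x|}$ and $\ell'(x)\ge cve^{-C|x|}$. It follows that, for $\alpha\in[0,10]$, the variable $\ell/v$ has density at most $C$ and fourth moment at most $C$ under $Q_\alpha$. Since $\kappa(0)=\kappa(1)=0$, on $[0,10]$ we get
$$
\kappa''\asymp v^2,\qquad|\kappa'|\le Cv^2,\qquad|\kappa'''|\le Cv^3,\qquad\bar m\triangleq\mathrm{KL}(Y)=\kappa'(1)\asymp v^2 .
$$

We record two further consequences.

**(F1)** Under $Q_\alpha$, the density of $S_t$ is at most $C/(v\sqrt t)$. For $t\ge C$, it is at least $c/(v\sqrt t)$ within distance $v\sqrt t$ of its mean $t\kappa'(\alpha)$.

This is the local limit theorem for bounded densities [Pet75, Chapter VII]. Its Fourier proof is uniform here. The density and moment bounds control the $L^2$ norm of the characteristic function, its Taylor remainder, and the gap between its modulus and $1$ away from the origin.

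**(F2)** For every $N$ there is $c_N>0$ such that $Q(S_t>Nv\sqrt t)\ge c_N$ whenever $t\ge1$ and $tv^2\le N$.

For large $t$ this follows from the Berry–Esseen theorem. For bounded $t$ it follows from $\ell(x)\ge py=v(x-\Delta/2)$.

**The one-step error.** With $X$ ranging over one-iteration pairs, (2) gives
$$
V_{t+1}(r)\le\sup_X\mathbb EV_t(r-L_X). \tag{10}
$$
Define
$$
\mathcal E_t(r)=\sup_X\mathbb E\,\delta_t(r-L_X)-\delta_{t+1}(r),
$$
$$
r_t=t\kappa'(8)+C_0v\sqrt t,\qquad R_t=t\kappa'(9)+2C_0v\sqrt t .
$$
Since $\mathbb E_QS_t\le0$, Chebyshev's inequality lets us fix $C_0\ge1$ so that $Q(S_t>r_t)\le\Phi(-1)$. The quantities $r_t$, $R_t$ and $R_t-r_t$ all have order $tv^2+v\sqrt t$.

**Lemma 4 (Large budgets).** For $t\ge1$ and $r\ge R_t$,
$$
\mathcal E_t(r)\le Ct^{-2}\delta_t(r)\qquad\text{and}\qquad\mathcal E_t(r)\le Cvt^{-3/2}e^rQ(S_t>r).
$$

*Proof.* Ehrhard's inequality [Ehr83] says that $\Phi^{-1}$ of standard Gaussian measure is concave under Minkowski combinations of convex sets. Since $S_t$ is a convex function, $\zeta(r)=\Phi^{-1}(Q(S_t\le r))$ is concave. Let $\zeta'$ be its right derivative. The density of $S_t$ under $Q_1$ is
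$$
f_t(r)=e^r\phi(\zeta(r))\,\zeta'(r).
$$

*Step 1: $f_t$ is nonincreasing on $[r_t,\infty)$.* Fix $r\ge r_t$ and write $\zeta=\zeta(r)\ge1$. Suppose that $\zeta\zeta'<1$. Concavity gives $\zeta(r+\zeta^2)\le2\zeta$, and therefore
$$
Q(S_t>r+\zeta^2)\ge\Phi(-2\zeta)\ge\phi(3\zeta)>e^{-8\zeta^2}.
$$
On the other hand, $\kappa(8)\le8\kappa'(8)$, so Markov's inequality bounds this probability by $e^{t\kappa(8)-8r-8\zeta^2}\le e^{-8\zeta^2}$. This is a contradiction. Hence $\zeta\zeta'\ge1$ on $[r_t,\infty)$, and both $e^r\phi(\zeta)$ and $\zeta'$ are nonincreasing there.

*Step 2: using both dominations.* Let $r\ge R_t$, $D=\delta_Y-\delta_X$ and $k(s)=f_t(r-s)$. Then
$$
\delta_{t+1}(r)-\mathbb E\,\delta_t(r-L_X)=\int D(s)\,k(s\wedge0)\,ds+\int_0^\infty D(s)\big(k(s)-k(0)\big)\,ds.
$$
The first integral is nonnegative by Step 1, Theorem 1 and (3). In the second, $0\le D\le\delta_Y$ by (4), and $k(s)\ge k(0)$ for $s\le r-r_t$. Since $h(x)\le x_+^2/2$ and $r-r_t\ge cr$,
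$$
\mathcal E_t(r)\le f_t(r)\,A_Y(r-r_t)\le Cf_t(r)\,v^4/r^2. \tag{11}
$$

*Step 3: bounding the density.* At the $Q$-median of $S_t$, (F1) gives $\zeta'\le C/(v\sqrt t)$. The median is at least $-Cr$, so concavity gives $\zeta\zeta'\le Cr/(tv^2)$ at $r$. Next, $Q(S_t>r)\ge c\phi(\zeta)/\zeta$. By (9) and concavity,
$$
\delta_t(r)\ge e^r\int_0^\infty\Phi(-\zeta-\zeta'u)\,du\ge\frac{c\,e^r\phi(\zeta)}{\zeta^2\zeta'} .
$$
Thus $f_t(r)\le C(\zeta\zeta')^2\delta_t(r)$ and $f_t(r)\le C\zeta\zeta'\,e^rQ(S_t>r)$. Substitute these into (11) and use $r\ge v\sqrt t$. ∎

**Lemma 5 (Moderate budgets).** For $t\ge1$ and $r\le R_t$, we have $V_t(r)\le C\delta_t(r)$.

*Proof.* Put $\omega=v\sqrt t$. Fix a constant $N\ge1$ so large that $\omega\ge N$ implies both $R_t\le t\kappa'(10)$ and the lower bound in (F1). This is possible because $v\le2/\sigma_0$.

Suppose first that $\omega\le N$. By Theorem 1, every output pair has KL divergence at most $t\bar m$. By (1) and Pinsker's inequality, $V_t(r)\le(1-e^r)_++C\omega$. We also have $\delta_t(r)\ge(1-e^r)_+$, and (9) and (F2) give $\delta_t(r)\ge\omega\,Q(S_t>R_t+\omega)\ge c\omega$. The claim follows.

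Suppose next that $\omega>N$ and $r=t\kappa'(1+\lambda)$ with $\lambda\in[0,9]$. Let $f$ be the density of $S_t-r$ under $Q_{1+\lambda}$, and put $M=e^{t\kappa(1+\lambda)-\lambda r}$. For every real $u$, (F1) gives
$$
\delta_t(r+u)=M\int_u^\infty e^{-\lambda x}(1-e^{u-x})f(x)\,dx\le CMe^{-\lambda u}\Big(1\wedge\frac1{\lambda\omega}\Big).
$$
At $u=0$, restrict the integral to $[0,\omega\wedge\lambda^{-1}]$, an interval of length at least $1/9$. Then (F1) gives $\delta_t(r)\ge cM\big(1\wedge\frac1{\lambda\omega}\big)$.

Hence $\delta_t(r+u)\le C\delta_t(r)e^{-\lambda u}$ for all $u$. For $\lambda>0$, Theorem 1 and Proposition 1(b,c) give the claim. At $\lambda=0$ we obtain $\delta_t(t\bar m)\ge c$, which covers all $r\le t\bar m$. ∎

**Proof of part (a).** Let $\rho_t=\sup_rV_t(r)/\delta_t(r)$. By (4) and Lemma 5, $\rho_1\le C$. For $r\ge R_t$, inequality (10), Lemma 4 and $\delta_t\le\delta_{t+1}$ give
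$$
V_{t+1}(r)\le\rho_t\big(\delta_{t+1}(r)+\mathcal E_t(r)\big)\le\rho_t(1+Ct^{-2})\,\delta_{t+1}(r).
$$
For $r\le R_t\le R_{t+1}$, Lemma 5 applies. So $\rho_{t+1}\le C\vee(1+Ct^{-2})\rho_t$, and $\rho_t$ is bounded because $\prod_t(1+Ct^{-2})<\infty$. ∎

**Gaussian approximation.** From now on $t\le T$ and $Tv^2\le4\nu$, and constants may also depend on $\nu$. In particular, $R_t\le Cv\sqrt t$. Let $G_m$ be the profile of the Gaussian pair whose privacy loss is $\mathcal N(m,2m)$.

**Lemma 6.** For all $r$ and $1\le t\le T$,
$$
G_{t\bar m}(r)-Cve^r\le\delta_t(r)\le V_t(r)\le G_{t\bar m}(r)+Cve^r .
$$

*Proof of the lower bound.* We have $1-\delta_t(r)=\mathbb E_Q[e^{S_t}\wedge e^r]$, and the integrand is $e^r$-Lipschitz in $S_t$. The same formula holds for $G_{t\bar m}$, with $\mathcal N(-t\bar m,2t\bar m)$ in place of $S_t$.

The $W_1$ distance between an i.i.d. sum and the normal law with the same mean and variance is at most a universal constant times $\mathbb E|\ell-\mathbb E\ell|^3/\mathrm{Var}\,\ell$ [Ess58]. Here this is at most $Cv$. Moreover, $\kappa(0)=\kappa(1)=0$ and $|\kappa'''|\le Cv^3$ give $\kappa'(0)=-\bar m+O(v^3)$ and $\kappa''(0)=2\bar m+O(v^3)$. Adjusting the mean and variance therefore costs at most $C(tv^3+\sqrt t\,v^2)\le Cv$ in $W_1$.

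*Proof of the upper bound.* Let
$$
k_m(r)=(4\pi m)^{-1/2}e^{r/2-m/4-r^2/(4m)}
$$
be the density of $\mathcal N(m,2m)$. Direct calculation gives $\partial_mG_m=k_m$, $\ \partial_mk_m=k_m''-k_m'$, and $|k_m^{(j)}(r)|\le Ce^r(m\wedge1)^{-(j+1)/2}$ for $j\le2$.

For a one-iteration pair $X$, Theorem 1 gives $\int\Lambda_X\le\bar m$. By (1) and (4),
$$
\int|s|^j(1\vee e^{-s})\Lambda_X(s)\,ds\le2\int_0^\infty s^j\delta_Y(s)\,ds\le Cv^{j+2}\qquad(j=1,2).
$$
Taylor expansion in $s$, and then in $m$, yields
$$
\begin{aligned}
\mathbb EG_m(r-L_X)&=G_m(r)+\int\Lambda_X(s)k_m(r-s)\,ds\\
&\le G_{m+\bar m}(r)+Cv^3|k_m'(r)|+Cv^4e^r(m\wedge1)^{-3/2}.
\end{aligned}
$$
For $m>1$, the middle term is at most $Cv^3e^r$. For $\bar m\le m\le1$,
$$
|k_m'(r)|\le\frac Cm\,e^{r/2-r^2/(8m)}\le\frac C{m^{3/2}}\int_{2m}^{3m}k_u(r)\,du\le\frac C{m^{3/2}}\big(G_{3m}(r)-G_{m+\bar m}(r)\big).
$$

We absorb this term into a random variance. Let $m'=3m$ with probability $C_1v^3m^{-3/2}\mathbf 1\{m\le1\}$, and let $m'=m+\bar m$ otherwise. For a suitable constant $C_1$,
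$$
\mathbb EG_m(r-L_X)\le\mathbb EG_{m'}(r)+Ce^r\big(v^3+v^4m^{-3/2}\big). \tag{12}
$$
Run this Markov chain from $m_0=C_2v^2\ge\bar m$, with $C_2$ so large that all its probabilities are at most one. Then $m_j\ge(j+1)\bar m$, and so
$$
\mathbb Em_t-t\bar m\le m_0+Cv^2\sum_{j\le t}j^{-1/2}\le Cv^2\sqrt t .
$$
Start from $V_0(r)=(1-e^r)_+\le G_{m_0}(r)$ and iterate (10) and (12). Since $\mathbb Ee^{-L_X}=1$, the errors add:
$$
V_t(r)\le\mathbb EG_{m_t}(r)+Ce^r\sum_{j\le t}\big(v^3+vj^{-3/2}\big)\le\mathbb EG_{m_t}(r)+Cve^r .
$$
Finally, $\partial_mG_m(r)\le Ce^r/(v\sqrt t)$ for $m\ge t\bar m$. Hence $\mathbb EG_{m_t}(r)\le G_{t\bar m}(r)+Cve^r$. ∎

**Proof of part (b).** We construct shifts $s_t\le Cv$, starting from $s_0=0$, such that $V_t(r+s_t)\le\delta_t(r)$ for all $r$. We take $v$ small enough that each increment of the shift below is at most $1$. Given $s_t$, inequality (10) gives
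$$
V_{t+1}(r+s_t)\le\delta_{t+1}(r)+\mathcal E_t(r). \tag{13}
$$
By (9) and $Q(\ell\ge0)=\Phi(-\Delta/2)\ge c$, for $\eta\in[0,1]$ we have
$$
\delta_{t+1}(r-\eta)-\delta_{t+1}(r)\ge c\,\eta\,e^rQ(S_t>r). \tag{14}
$$

*A bound for every $t$.* By (1) and (4), $\Lambda_X(s)\le e^s\delta_Y(0)\le Cve^s$. Hence
$$
\mathcal E_t(r)\le\sup_X\mathbb E_{Q_1}\Lambda_X(r-S_t)\le Cve^r .
$$
Using (F2) for $r\le R_t$ and Lemma 4 for $r\ge R_t$, we get $\mathcal E_t(r)\le Cve^rQ(S_t>r)$ for all $r$. This also holds for $t=0$, where (4) covers $r\ge0$. By (13) and (14), the choice $s_{t+1}=s_t+Cv$ is always valid.

*A summable bound for large $t$.* Let $J$ be a constant to be chosen, and suppose that $t\ge J^2$ and $Jv\le1$. For $r\le R_t$, Lemma 6, (9) and (F2) give
$$
V_{t+1}(r+Jv)-\delta_{t+1}(r)\le Cve^r-Jve^r\,Q\big(S_{t+1}>R_t+v\sqrt t\big)\le(C-cJ)\,ve^r .
$$
Here $c$ and $C$ do not depend on $J$, so we fix $J$ to make the right side nonpositive.

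For $r\ge R_t$, apply (13), (14) and Lemma 4 at $r+\eta$, with $\eta=Cvt^{-3/2}$. They give $V_{t+1}(r+s_t+\eta)\le\delta_{t+1}(r)$. Since $V_{t+1}$ is nonincreasing, for $t\ge J^2$ we may take
$$
s_{t+1}=Jv\vee\big(s_t+Cvt^{-3/2}\big).
$$

Using the first rule for $t<J^2$ and the second afterwards,
$$
s_T\le C\Big(J^2+\sum_{t\ge1}t^{-3/2}\Big)v=O_{\sigma_0,\nu}(p/\sigma).\qquad∎
$$
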